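# Gap of Lattices to the Sphere Packing Bound in Fast Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work we ask which lattices of a fixed dimension $n\ge2$ stay within a bounded gap, in normalized log density (NLD), of the sphere packing bound as the error probability $\epsilon$ tends to zero. The channel is the real unconstrained fast fading channel with channel state information at the receiver, and the fading density is asymptotically proportional to $h^{\alpha-1}$ near the origin. The answer changes at $\alpha=1$. For almost every lattice, the gap converges to a constant if $\alpha<1$, is asymptotic to $\frac1n\ln\ln\ln\frac1\epsilon$ if $\alpha=1$, and is asymptotic to $(1-\frac1\alpha)(1-\frac1n)\ln\ln\frac1\epsilon$ if $\alpha>1$. For $\alpha\ge1$, which includes Rayleigh fading, we also study the exceptions. For $n=2$ we characterize all lattices with a bounded gap by continued fractions. For $n\ge3$ we prove that, up to scaling of the coordinates, the gap tends to infinity outside a set of lattices of Hausdorff dimension zero.

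## I. Introduction

Codes for fading channels are often cut out of a lattice. The quality of the lattice, apart from the shaping, can be studied in Poltyrev's setting of infinite constellations (IC's) [2], where the normalized log density (NLD) replaces the rate.

Vituri and Feder [1] extended this setting to fast fading channels with channel state information (CSI) at the receiver. They considered *regular* fading distributions, whose density behaves like $h^{\alpha-1}$ near the origin, and proved a sphere packing bound for every IC. They showed that for a fixed error probability $\epsilon$ and growing dimension $n$, this bound gives the optimal NLD up to $O(\ln(n)/n)$. Vituri [3] extended the analysis to lattices. These results have the same form for every $\alpha>0$.

Here we take the other limit. We fix a lattice and dilate it until its error probability is $\epsilon$. Which lattices remain within a bounded gap of the sphere packing bound as $\epsilon\to0$?

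A positive minimal product distance is sufficient, and lattices from totally real number fields have this property [4], [6]. To our knowledge, a necessary and sufficient condition has not been given, and the gap of a typical lattice has not been determined. The diversity order is too coarse for this purpose, since almost every lattice has the same diversity order as the bound.

In this paper we give such a condition and show that its consequences depend on $\alpha$. If $\alpha<1$, almost every lattice has a bounded gap, although its product distance is zero. If $\alpha\ge1$, the gap of almost every lattice diverges, and we find its leading term. For $\alpha\ge1$, the lattices with a bounded gap have full Hausdorff dimension when $n=2$, but only dimension zero, up to scaling of the coordinates, when $n\ge3$.

The proofs use the fact that fading moves a lattice along its orbit under the diagonal group. We show that the ratio of the maximum likelihood (ML) error probability to the sphere packing bound is governed by the orbit average of the minimal distance raised to the power $-n\alpha$. We then analyze this average by the geometry of numbers, by continued fractions, and by the measure rigidity theorem of Einsiedler, Katok and Lindenstrauss [7].

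Section II gives the definitions, and Section III discusses the product distance criterion and earlier work. The main results are stated and proved in Section IV, with the longer lemmas deferred to the appendices. Section V treats periodic constellations, and Section VI is a summary.

## II. Basic Definitions

### A. Notation

The dimension $n\ge2$ is fixed. We write $|\cdot|$ for the Euclidean norm of a vector and the volume of a set, $\#$ for cardinality, and $\mathbf 1=(1,\dots,1)$. The volume of the unit ball is $V_n$, and $Q$ is the Gaussian tail function. The letters $c,C$ denote positive constants that may change between occurrences. We write $x\asymp y$ if $cx\le y\le Cx$.

### B. Channel Model

The channel is
$$\mathbf y=\mathbf H\mathbf x+\sigma\mathbf z,\qquad \mathbf H=\mathrm{diag}(H_1,\dots,H_n),$$
where $\mathbf z$ is standard normal in $\mathbb R^n$ and the $H_i>0$ are i.i.d. with density $f$. The input, fading and noise are independent. The receiver knows $\mathbf H$ and uses ML decoding.

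**Definition 1.** (Regular fading distribution): The density $f$ is regular with exponent $\alpha>0$ if $f(h)/h^{\alpha-1}\to c_f\in(0,\infty)$ as $h\downarrow0$.

Nakagami-$m$ fading has $\alpha=2m$. In particular, Rayleigh fading has $\alpha=2$, and the absolute value of a centered real Gaussian has $\alpha=1$.

### C. Lattice Constellations

For a lattice $\Gamma\subset\mathbb R^n$, let $\lambda(\Gamma)$ be its minimal distance, and let
$$\|\mathbf z\|_\Gamma\triangleq\sup_{v\in\Gamma\setminus\{0\}}\frac{2\langle\mathbf z,v\rangle}{|v|^2},\qquad p(\Gamma)\triangleq\Pr\{\|\mathbf z\|_\Gamma>1\}.$$
The unit ball of $\|\cdot\|_\Gamma$ is the Voronoi cell. Thus $p(\Gamma)$ is the error probability with unit noise variance and no fading.

Let $X$ be the space of lattices of covolume one, and $m_X$ its Haar probability measure. "Almost every" refers to $m_X$. For $\Lambda\in X$, the IC $e^{-\delta}\Lambda$ has NLD $\delta$. With $L\triangleq-\delta-\ln\sigma$, its error probability is
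$$P_\Lambda(L)\triangleq E\{p(e^L\mathbf H\Lambda)\}.$$
By the sphere packing bound [1, Theorem 3], every IC with NLD $\delta$ has error probability at least
$$P_{\rm SB}(L)\triangleq\Pr\{V_n|\mathbf z|^n>e^{nL}\det\mathbf H\}.$$

Each of these functions is the tail probability of $\ln|\mathbf z|$ plus an independent variable. Hence both are continuous and strictly decreasing from $1$ to $0$. Let $\delta_\Lambda(\epsilon)$ and $\delta_{\rm SB}(\epsilon)$ be the NLD's at which they equal $\epsilon$.

**Definition 2.** (Gap): The gap of $\Lambda$ is $\Delta_\Lambda(\epsilon)\triangleq\delta_{\rm SB}(\epsilon)-\delta_\Lambda(\epsilon)\ge0$. It is called bounded if $\limsup_{\epsilon\to0}\Delta_\Lambda(\epsilon)<\infty$.

We also define the normalized Voronoi moment
$$\Phi(\Lambda)\triangleq\frac{E\{\|\mathbf z\|_\Lambda^{n\alpha}\}}{E\{(V_n|\mathbf z|^n)^\alpha\}}.$$

### D. Diagonal Orbits

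Let $\mathfrak a=\{t\in\mathbb R^n:\sum_it_i=0\}$, let $a_t=\mathrm{diag}(e^{t_1},\dots,e^{t_n})$, and let $A=\{a_t:t\in\mathfrak a\}$. Lebesgue measure on $\mathfrak a$ is normalized so that $du=ds\,dt$ when $u=s\mathbf 1+t$. The simplex
$$T_L\triangleq\{t\in\mathfrak a:\max_it_i\le L\}$$
has volume $|T_1|L^{n-1}$. For a function $\varphi$ on $X$ and $\beta>0$, define
$$\langle\varphi\rangle_{\Lambda,L}\triangleq\frac1{|T_L|}\int_{T_L}\varphi(a_t\Lambda)\,dt,\qquad M_\beta(\Lambda,L)\triangleq\langle\lambda^{-n\beta}\rangle_{\Lambda,L}.$$
Note that $L^{n-1}M_\beta(\Lambda,L)$ is nondecreasing in $L$.

Let $\mathcal B$ be the set of invertible $n\times n$ matrices whose rows have unit length. It is a manifold of dimension $n(n-1)$. For $B\in\mathcal B$, put $\Lambda_B=|\det B|^{-1/n}B\mathbb Z^n$. Every lattice in $X$ has the form $a_t\Lambda_B$. By Lemma 2 below, the factor $a_t$ changes the gap by at most $\|t\|_\infty$, so we measure sets of exceptional lattices inside $\mathcal B$.

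## III. Relation to the Product Distance Criterion

The usual design criterion for fading channels is the minimal product distance $d_p(\Lambda)=\inf_{v\in\Lambda\setminus\{0\}}\prod_i|v_i|$ [4]. It is positive for *number field lattices*. These are the images of free rank $n$ subgroups of a totally real field of degree $n$ under its real embeddings, scaled to covolume one.

The inequality of arithmetic and geometric means gives
$$\inf_{t\in\mathfrak a}\lambda(a_t\Lambda)=\sqrt n\,d_p(\Lambda)^{1/n}.\tag{1}$$
Luzzi and Vehkalahti [6, Proposition 3.6] used a matrix form of this identity to achieve a constant gap to capacity. Their argument also gives a bounded gap in our sense when $d_p>0$, because every faded Voronoi cell then contains a ball that occupies a fixed fraction of its volume. The criterion proved below replaces the worst case in (1) by an average, and it is also necessary.

Guillén i Fàbregas and Viterbo [5] proved that the sphere bound has full diversity in Nakagami fading. They observed that good algebraic rotations perform close to it, while the ensemble of random rotations does not. An ensemble average may be dominated by rare lattices, so it does not determine the behavior of an individual one.

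For $n\ge3$, Einsiedler, Katok and Lindenstrauss [7, Theorem 1.6] proved that the lattices with $d_p>0$ have Hausdorff dimension zero transversally to the $A$-orbits. For $\alpha\ge1$, Theorem 2 obtains this conclusion from the weaker hypothesis that the gap is bounded along some sequence $\epsilon\to0$. We use their measure classification, and their strategy of converting dimension into entropy. The additional steps are to control the visits of the orbit to lattices with short vectors, and to show that positive entropy forces $\lambda^{-n}$ to be nonintegrable.

Usuki [9] proved related dimension estimates for empirical measures when $n=3$. Sums of $\lambda^{-n}$ along diagonal orbits were used by Skriganov [8] to count lattice points in polyhedra.

## IV. Main Results

**Theorem 1.** (Typical lattices) Let $n\ge2$, and let the fading be regular with exponent $\alpha$. For almost every $\Lambda\in X$, the following holds as $\epsilon\to0$.

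1. If $\alpha<1$, then
$$\Delta_\Lambda(\epsilon)\to\frac1{n\alpha}\ln\int_X\Phi\,dm_X\ \le\ \frac1{n\alpha}\ln\frac1{1-\alpha}.$$
2. If $\alpha=1$, then
$$\Delta_\Lambda(\epsilon)\sim\frac1n\ln\ln\ln\frac1\epsilon.$$
3. If $\alpha>1$, then
$$\Delta_\Lambda(\epsilon)\sim\Big(1-\frac1\alpha\Big)\Big(1-\frac1n\Big)\ln\ln\frac1\epsilon.$$

**Theorem 2.** (Exceptional lattices) Let the fading be regular with exponent $\alpha\ge1$.

1. Let $n=2$ and $B=(b_{ij})\in\mathcal B$. Then $\Lambda_B$ has a bounded gap if and only if each of the slopes $b_{12}/b_{11}$ and $b_{22}/b_{21}$ is a finite irrational number whose continued fraction $[d_0;d_1,d_2,\dots]$ satisfies
$$\sup_{N\ge1}\frac1N\sum_{k=1}^Nd_k^\alpha<\infty.\tag{2}$$
2. Let $n\ge3$. Then $\Delta_{\Lambda_B}(\epsilon)\to\infty$ as $\epsilon\to0$ for all $B\in\mathcal B$ outside a set of Hausdorff dimension zero.

Orthogonal matrices belong to $\mathcal B$. Hence, in Rayleigh fading with $n\ge3$, the rotations of $\mathbb Z^n$ that stay within a bounded number of decibels of the sphere packing bound form a set of Hausdorff dimension zero.

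For $n=2$, condition (2) holds for badly approximable slopes. These have Hausdorff dimension one by Jarník's theorem, so the set in part 1 has full dimension in $\mathcal B$. Condition (2) also holds if $d_k=j$ for $k=2^j$, $j\ge1$, and $d_k=1$ otherwise. Such slopes give lattices with a bounded gap and zero product distance for every $\alpha\ge1$.

### A. The Diagonal Orbit Bound

In this section we relate the ratio $R_\Lambda(L)\triangleq P_\Lambda(L)/P_{\rm SB}(L)$ to the orbit of $\Lambda$. We need two lemmas.

**Lemma 1.** (Voronoi moment) The functions $\Phi$ and $\Lambda\mapsto p(e^s\Lambda)$ are continuous on $X$, and $\Phi\asymp\lambda^{-n\alpha}\ge c$ uniformly on $X$. With $\kappa\triangleq E\{(V_n|\mathbf z|^n)^\alpha\}/(n\alpha)$,
$$\int_{-\infty}^\infty p(e^s\Lambda)e^{n\alpha s}ds=\kappa\,\Phi(\Lambda).\tag{3}$$

*Proof.* If $v$ is a shortest vector, then
$$2|\langle\mathbf z,v\rangle|/\lambda^2\le\|\mathbf z\|_\Lambda\le2|\mathbf z|/\lambda.$$
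This gives $\Phi\asymp\lambda^{-n\alpha}$, and $\lambda\le C$ by Minkowski's theorem. Long vectors contribute uniformly little to the supremum defining $\|\mathbf z\|_\Lambda$, so it is continuous in $\Lambda$. Its distribution has no atoms, and both continuity claims follow by dominated convergence. Finally, $p(e^s\Lambda)=\Pr\{\|\mathbf z\|_\Lambda>e^s\}$, and Fubini's theorem gives (3). ∎

**Lemma 2.** (Monotonicity) If $D'\le D$ entrywise are positive diagonal matrices, then $p(D'\Lambda)\ge p(D\Lambda)$.

*Proof.* The ML decoder selects the most likely noise vector in each coset of $\Lambda$. Thus $1-p(D\Lambda)$ is the maximum of $\Pr\{D^{-1}\mathbf z\in F\}$ over the measurable fundamental domains $F$ of $\Lambda$. The vector $D'^{-1}\mathbf z$ has the law of $D^{-1}\mathbf z+\mathbf w$ with $\mathbf w$ independent of $\mathbf z$. Since $F-\mathbf w$ is again a fundamental domain, conditioning on $\mathbf w$ proves the claim. ∎

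**Theorem 3.** (Diagonal orbit bound) Let the fading be regular with exponent $\alpha>0$, and let $\Lambda\in X$.

1. For all $L\ge L_0(\Lambda)$, with constants that depend only on $n$ and $f$,
$$c\,M_\alpha\Big(\Lambda,\frac L{2n}\Big)\le R_\Lambda(L)\le C\,M_\alpha(\Lambda,L).\tag{4}$$
2. Let $\mu$ be a probability measure on $X$ with $\int\Phi\,d\mu<\infty$. Suppose that $\langle\varphi\rangle_{\Lambda,L}\to\int\varphi\,d\mu$ for every bounded continuous $\varphi$ and for $\varphi=\Phi$. Then $R_\Lambda(L)\to\int\Phi\,d\mu$.
3. If $L=L(\epsilon)$ solves $P_\Lambda(L)=\epsilon$, then as $\epsilon\to0$,
$$\ln R_\Lambda(L)=(n\alpha+o(1))\,\Delta_\Lambda(\epsilon)+o(1).\tag{5}$$

In particular, $\Lambda$ has a bounded gap if and only if $\sup_{L\ge1}M_\alpha(\Lambda,L)<\infty$.

*Proof.* We first reduce to a pure power law. Define
$$J(L)\triangleq\int_{(-\infty,L]^n}p\big(\mathrm{diag}(e^{u_i})\Lambda\big)e^{\alpha\sum_iu_i}du=\int_{-\infty}^Le^{n\alpha s}\int_{T_{L-s}}p(e^sa_t\Lambda)\,dt\,ds.\tag{6}$$
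Given $0<\eta<c_f$, choose $b\in(0,1]$ such that $|f(h)h^{1-\alpha}-c_f|\le\eta$ on $(0,b]$. Restricting all the fading coefficients to $(0,b]$ and substituting $u_i=L+\ln h_i$ gives
$$e^{n\alpha L}P_\Lambda(L)\ge(c_f-\eta)^nJ(L+\ln b).\tag{7}$$

For an upper bound, replace every $H_i$ that exceeds $b$ by an independent uniform variable on $(b/2,b)$. By Lemma 2, the error probability does not decrease. The new density is supported on $(0,b]$, equals $f$ on $(0,b/2]$, and is at most $C_\eta h^{\alpha-1}$. Hence
$$e^{n\alpha L}P_\Lambda(L)\le(c_f+\eta)^nJ\big(L+\ln\tfrac b2\big)+C_\eta^n\Big[J(L+\ln b)-J\big(L+\ln\tfrac b2\big)\Big].\tag{8}$$
If $J(L)\sim\gamma|T_L|$ for a constant $\gamma>0$, the bracket is $o(|T_L|)$. Letting $\eta\to0$ in (7) and (8) then gives
$$P_\Lambda(L)\sim c_f^n\gamma|T_L|e^{-n\alpha L}.\tag{9}$$

The same argument applies to $P_{\rm SB}$, with $p(e^sa_t\Lambda)$ replaced by $\Pr\{V_n|\mathbf z|^n>e^{ns}\}$. This function does not depend on $t$, and $|T_{L-s}|/|T_L|\le(1+|s|)^{n-1}$ for $L\ge1$ and $s\le L$. Dominated convergence gives $\gamma=\kappa$, so
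$$P_{\rm SB}(L)\sim c_f^n\kappa|T_L|e^{-n\alpha L}.\tag{10}$$

We now prove part 1. In (6), points $t\notin T_L$ occur only when $s<0$. Bounding $p$ by one at these points and using (3) elsewhere,
$$J(L)\le\kappa\int_{T_L}\Phi(a_t\Lambda)\,dt+\int_{-\infty}^0e^{n\alpha s}\big(|T_{L-s}|-|T_L|\big)ds=\kappa|T_L|\big(\langle\Phi\rangle_{\Lambda,L}+O(1/L)\big).\tag{11}$$
Together with (8), (10) and Lemma 1, this gives the upper bound in (4).

For the lower bound, let $t\in T_{L/2n}$ and $s\le-\ln\lambda(a_t\Lambda)$. The lattice $e^sa_t\Lambda$ has a nonzero vector of length at most one, so $p(e^sa_t\Lambda)\ge Q(1/2)$. Also $\min_it_i\ge-(n-1)L/(2n)$, and therefore, for large $L$,
$$s+\max_it_i\le L/2-\ln\lambda(\Lambda)\le L+\ln b.$$
Integrating over these pairs $(s,t)$ gives
$$J(L+\ln b)\ge\frac{Q(1/2)}{n\alpha}\int_{T_{L/2n}}\lambda(a_t\Lambda)^{-n\alpha}dt.$$
Now (7) and (10) give the lower bound in (4).

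For part 2, Fatou's lemma in the variable $s$ of (6), followed by (3), gives
$$\liminf_{L\to\infty}J(L)/|T_L|\ge\kappa\int\Phi\,d\mu.$$
The matching upper bound is (11). The claim follows from (9) and (10).

For part 3, let $L'=L-\Delta_\Lambda(\epsilon)$. Then $P_{\rm SB}(L')=\epsilon$ and $L'\to\infty$. By (10),
$$\ln R_\Lambda(L)=\ln\frac{P_{\rm SB}(L')}{P_{\rm SB}(L)}=n\alpha\Delta_\Lambda(\epsilon)-(n-1)\ln\Big(1+\frac{\Delta_\Lambda(\epsilon)}{L'}\Big)+o(1).$$
Since $0\le\ln(1+x)\le x$ for $x\ge0$, this proves (5). ∎

**Corollary 1.** Let the fading be regular with exponent $\alpha>0$. If $\Lambda$ is a number field lattice and $\mu_\Lambda$ is the uniform measure on its orbit $A\Lambda$, then
$$\lim_{\epsilon\to0}\Delta_\Lambda(\epsilon)=\frac1{n\alpha}\ln\int\Phi\,d\mu_\Lambda<\infty.$$
Consequently, for fixed $n$, the optimal NLD over all IC's satisfies
$$\delta^*(n,\epsilon)=-\frac1{n\alpha}\Big(\ln\frac1\epsilon+(n-1)\ln\ln\frac1\epsilon\Big)+O(1)\qquad(\epsilon\to0).$$

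*Proof.* By Dirichlet's unit theorem, the map $t\mapsto a_t\Lambda$ is periodic with respect to a full lattice in $\mathfrak a$. The orbit is therefore a compact torus, and part 2 of Theorem 3 applies. Such lattices exist for every $n$, and $\delta_\Lambda\le\delta^*\le\delta_{\rm SB}$. Inverting (10) gives the expansion. ∎

Thus a bounded gap to the sphere packing bound is the same as a bounded gap to the best IC.

### B. Proof for Typical Lattices

We use the following standard facts.

* **Siegel's formula** (see [10, Section 4]). The $m_X$-mean number of nonzero lattice points in a Borel set $S$ is $|S|$.
* **Ergodic theorems.** The action of $A$ on $(X,m_X)$ is ergodic, by Moore's theorem. For integrable $\varphi\ge0$, the multiparameter ergodic theorems [11, Chapter 6] give $\langle\varphi\rangle_{\Lambda,L}\to\int\varphi\,dm_X$ almost everywhere, and
$$m_X\Big\{\sup_L\langle\varphi\rangle_{\Lambda,L}>K\Big\}\le\frac CK\int\varphi\,dm_X.\tag{12}$$

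Suppose first that $\alpha<1$. Fix $\mathbf z\neq0$ and $r>0$. If $\|\mathbf z\|_\Lambda>r$, then $\Lambda$ has a nonzero point in the ball with center $\mathbf z/r$ and radius $|\mathbf z|/r$. By Siegel's formula,
$$m_X\{\|\mathbf z\|_\Lambda^n>xV_n|\mathbf z|^n\}\le\min(1,1/x).$$
Integrating over $x$ and then over $\mathbf z$,
$$\int\Phi\,dm_X\le\int_0^\infty\alpha x^{\alpha-1}\min(1,1/x)\,dx=\frac1{1-\alpha}.$$
Apply the pointwise ergodic theorem to $\Phi$ and to a countable dense family of compactly supported continuous functions. Almost every $\Lambda$ then satisfies the hypothesis of part 2 of Theorem 3 with $\mu=m_X$. By (5), part 1 of Theorem 1 follows.

For $\alpha\ge1$ the orbit averages diverge, at the following rates.

**Lemma 3.** (Growth of the orbit averages) For almost every $\Lambda$, as $L\to\infty$,
$$M_1(\Lambda,L)=(\ln L)^{1+o(1)},\qquad M_\alpha(\Lambda,L)=L^{(\alpha-1)(n-1)+o(1)}\quad\text{for fixed }\alpha>1.$$

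*Proof.* See Appendix A. ∎

By (4), the same estimates hold for $R_\Lambda(L)$. By (10), $\ln(1/\epsilon)\sim n\alpha L$ when $P_\Lambda(L)=\epsilon$, so almost every lattice has the diversity order of the bound. In particular, $\ln L=\ln\ln(1/\epsilon)+O(1)$. Substitution in (5) proves parts 2 and 3 of Theorem 1. ∎

### C. Proof for Exceptional Lattices

Part 1 of Theorem 2 follows from Theorem 3 and the next lemma.

**Lemma 4.** (Planar orbits) Let $n=2$ and $\alpha\ge1$. Then $\sup_{L\ge1}M_\alpha(\Lambda_B,L)<\infty$ if and only if both slopes of $B$ are finite, irrational and satisfy (2).

*Proof.* See Appendix B. ∎

For part 2 we show that few lattices have a small orbit average, even at a single value of $L$.

**Lemma 5.** (Covering) Let $n\ge3$, let $\Omega\subset\mathcal B$ be compact, and let $K,\eta>0$. For every sufficiently large integer $L$, the set
$$\Omega_L\triangleq\{B\in\Omega:M_1(\Lambda_B,L)\le K\}$$
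can be covered by at most $e^{n\eta L}$ sets of diameter at most $2\sqrt n\,e^{-L/2}$.

*Proof.* See Appendix D, which uses Appendix C. ∎

Suppose that $\Delta_{\Lambda_B}(\epsilon)$ does not tend to infinity. By (5) and (4), $M_\alpha(\Lambda_B,L)$ is bounded along a sequence $L\to\infty$. Jensen's inequality gives $M_1\le M_\alpha^{1/\alpha}$, and rounding $L\ge1$ down to an integer increases $M_1$ by a factor of at most $2^{n-1}$. Hence $B\in\Omega_L$ for infinitely many integers $L$, for some integer $K$ and some $\Omega$ in a fixed countable compact exhaustion of $\mathcal B$.

Fix $K$, $\Omega$ and $s>0$, and choose $\eta<s/(2n)$. For every large $L_1$, the set $\limsup_L\Omega_L$ is covered by the covers in Lemma 5 with $L\ge L_1$. The sum of the $s$-th powers of their diameters is at most
$$C\sum_{L\ge L_1}e^{(n\eta-s/2)L},$$
which tends to zero as $L_1\to\infty$. So this set has Hausdorff dimension zero. A countable union over $K$ and $\Omega$ completes the proof of Theorem 2. ∎

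## V. Extension to Periodic Constellations

The divergence results extend beyond lattices. Let $S$ be a fixed union of $k$ distinct cosets of $\Lambda\in X$, that is, a finite constellation tiled along $\Lambda$. Define $\Delta_S(\epsilon)$ by dilating $S$, as in Definition 2.

For every fading realization, the Voronoi cell of a point in $S$ is contained in its Voronoi cell within its own coset. At equal dilation, $S$ therefore has error probability at least that of $\Lambda$, and its NLD is larger by $\frac1n\ln k$. It follows that
$$\Delta_S(\epsilon)\ge\Delta_\Lambda(\epsilon)-\frac1n\ln k.$$
In particular, let $\alpha\ge1$ and $n\ge3$, and let $B$ lie outside the exceptional set of Theorem 2. Then the gap of every fixed periodic IC with period lattice $a_t\Lambda_B$ tends to infinity.

## VI. Summary

For the real fast fading channel with regular fading, we gave a necessary and sufficient condition for a fixed lattice to stay within a bounded gap of the sphere packing bound as $\epsilon\to0$. Almost every lattice satisfies it when $\alpha<1$, and almost none does when $\alpha\ge1$. In the latter case we found the leading term of the typical gap, described all the exceptions for $n=2$, and showed that for $n\ge3$ they form a set of Hausdorff dimension zero in $\mathcal B$.

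For $n\ge3$ we have not classified the exceptions. Showing that they are all diagonal scalings of number field lattices would, by (1), settle the conjecture of Cassels, Swinnerton-Dyer and Margulis on bounded diagonal orbits.

## Appendix A: Proof of the Growth of the Orbit Averages Lemma

Since $L^{n-1}M_\alpha(\Lambda,L)$ is nondecreasing, it suffices to consider $L=2^k$.

### A. Upper Bound

Put $y=\lambda^{-n}$. Siegel's formula gives $m_X\{y>Y\}\le V_n/Y$. If $\|t-t'\|_\infty\le1$, then $y(a_t\Lambda)\le e^ny(a_{t'}\Lambda)$, and $T_L$ is covered by $O(L^{n-1})$ such neighborhoods. With $Y_k=k^22^{k(n-1)}$, we get
$$m_X\Big\{\max_{t\in T_{2^k}}y(a_t\Lambda)>Y_k\Big\}=O(k^{-2}).$$
By the Borel–Cantelli lemma, for almost every $\Lambda$ and all large $k$,
$$M_\alpha(\Lambda,2^k)=\langle\min(y,Y_k)^\alpha\rangle_{\Lambda,2^k}.\tag{13}$$

If $\alpha>1$, the right side has mean $O(Y_k^{\alpha-1})$. By Markov's inequality and Borel–Cantelli, it is eventually at most
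$$k^2Y_k^{\alpha-1}=L^{(\alpha-1)(n-1)+o(1)}.$$

If $\alpha=1$, let $\varphi_j=\min(y,Y_{2^j})$, so that $\int\varphi_j\,dm_X=O(2^j)$. By (12) and Borel–Cantelli, $\sup_L\langle\varphi_j\rangle_{\Lambda,L}\le j^22^j$ for almost every $\Lambda$ and all large $j$. Taking $2^{j-1}<k\le2^j$ in (13) gives $M_1(\Lambda,2^k)=O(k\ln^2k)$.

### B. Lower Bound

We use the second moment bounds in [10, Sections 4.1 and 4.2], which rest on work of Rogers and Randol. For a bounded Borel set $S$ of large volume and $n\ge3$, the number of nonzero lattice points in $S$ has mean $|S|$ and variance $O(|S|)$. For $n=2$, the number of primitive points has mean $|S|/\zeta(2)$ and variance $O(|S|)$. In both cases Chebyshev's inequality gives
$$m_X\{\#(\Lambda\cap S)<|S|/4\}\le C/|S|.\tag{14}$$

By Hadamard's inequality, the vectors of length less than one in any $\Gamma\in X$ lie in a hyperplane. For $r\ge\lambda(\Gamma)$, a packing argument in that hyperplane shows that at most $(3r/\lambda(\Gamma))^{n-1}$ of them have length at most $r$. Since $n\alpha>n-1$, summing over dyadic ranges of length gives
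$$\sum_{v\in\Gamma,\ 0<|v|<1}|v|^{-n\alpha}\le C\lambda(\Gamma)^{-n\alpha}.\tag{15}$$

For $j\ge0$, put $r_j=2^{-j}/(3\sqrt n)$ and
$$S_j=\{r\,a_{-t}\mathbf 1:\ t\in T_{L-1},\ r_j/2<r\le r_j\}.$$
These sets are bounded and disjoint, and $|S_j|\asymp2^{-nj}L^{n-1}$. If $v=ra_{-t}\mathbf 1\in S_j$ and $t'\in\mathfrak a$ satisfies $\|t'-t\|_\infty\le1$, then $t'\in T_L$ and $|a_{t'}v|<2^{-j}$. Integrating (15) with $\Gamma=a_{t'}\Lambda$ over $T_L$ yields
$$L^{n-1}M_\alpha(\Lambda,L)\ge c\sum_{j\ge0}2^{n\alpha j}\,\#(\Lambda\cap S_j).$$

Fix $0<\eta<1$, and let $j_L=\lfloor\frac{n-1-\eta}n\log_2L\rfloor$. By (14), the probability that $\#(\Lambda\cap S_j)<|S_j|/4$ for some $j\le j_L$ is $O(L^{-\eta})$. This is summable over $L=2^k$. Hence, for almost every $\Lambda$ and all large $k$,
$$M_\alpha(\Lambda,L)\ge c\sum_{j=0}^{j_L}2^{n(\alpha-1)j}.$$
The right side is at least $c\ln L$ if $\alpha=1$, and at least $cL^{(\alpha-1)(n-1-\eta)}$ if $\alpha>1$. Letting $\eta\to0$ along a sequence completes the proof. ∎

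## Appendix B: Proof of the Planar Orbits Lemma

Write $g_t=\mathrm{diag}(e^t,e^{-t})$. The averages are bounded if and only if
$$\int_0^L\lambda(g_t\Lambda_B)^{-2\alpha}dt=O(L)\tag{16}$$
holds both for $B$ and for $B$ with its rows exchanged. It suffices to show that (16) is equivalent to the stated condition on $\omega=b_{12}/b_{11}$.

If $\omega$ is rational or infinite, then $\Lambda_B$ has a nonzero vector whose first coordinate is zero. The integrand then grows exponentially, and (16) fails.

Otherwise $B=F\left(\begin{smallmatrix}1&\omega\\0&1\end{smallmatrix}\right)$ with $F$ lower triangular. The matrices $g_tF^{\pm1}g_{-t}$ are bounded for $t\ge0$. We may therefore replace $\Lambda_B$ in (16) by
$$\Gamma=\{(q\omega-\ell,\,q):\ell,q\in\mathbb Z\}.$$

Let $\ell_k/q_k$ be the convergents of $\omega$, with $q_0=1$, and let $y_k=q_k/q_{k-1}$. We use the standard estimates [12]
$$\frac1{2q_{k+1}}<|q_k\omega-\ell_k|<\frac1{q_{k+1}},\qquad d_k\le y_k\le d_k+1,\qquad q_k\ge2^{(k-1)/2}.$$
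For $q_k\le e^t\le q_{k+1}$, put $w=\max(e^t/q_{k+1},\,q_ke^{-t})\le1$. The $k$-th convergent gives a primitive vector of $g_t\Gamma$ whose maximum norm is between $w/2$ and $w$. Any lattice vector independent of it has maximum norm at least $1/2$, since their determinant has absolute value at least one. Hence $\lambda(g_t\Gamma)\asymp w$, and integration gives
$$\int_0^{\ln q_N}\lambda(g_t\Gamma)^{-2\alpha}dt\asymp\sum_{k=1}^N(y_k^\alpha-1).\tag{17}$$

Suppose (2) holds. For $L\ge1$, the least $N$ with $\ln q_N\ge L$ is $O(L)$, so (17) gives (16).

Conversely, suppose (16) holds. Since $\ln q_N=\sum_{k\le N}\ln y_k$, (17) gives
$$\sum_{k\le N}y_k^\alpha\le N+C\sum_{k\le N}\ln y_k.$$
For $y\ge1$ we have $C\ln y\le\frac12y^\alpha+C'$. Thus $\sum_{k\le N}y_k^\alpha=O(N)$, which implies (2). ∎

## Appendix C: The Finite Moment Lemma

We use the following theorem [7, Theorem 1.3]. Let $n\ge3$, and let $\mu$ be an $A$-invariant and ergodic probability measure on $X$ for which some element of $A$ has positive entropy. Then there is a closed connected subgroup $G$ with $A\subset G\subset\mathrm{SL}_n(\mathbb R)$ such that $\mu$ is the $G$-invariant measure on a single closed $G$-orbit.

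**Lemma 6.** (Finite moment) Let $n\ge3$, and let $\mu$ be an $A$-invariant probability measure on $X$ with $\int\lambda^{-n}d\mu<\infty$. Then the entropy $h_\mu(a)$ is zero for every $a\in A$.

*Proof.* Suppose $h_\mu(a)>0$. Both the entropy and the integral are averages over the $A$-ergodic components, so we may assume that $\mu$ is ergodic. Let $G$ be the group given by the theorem above.

If $G=A$, then $a$ acts as a translation on a compact torus and has zero entropy. Hence the Lie algebra of $G$ strictly contains the diagonal subalgebra. It is invariant under conjugation by $A$, and the off-diagonal matrix units $E_{ij}$ have distinct nontrivial weights. It therefore contains some $E_{ij}$. Thus $\mu$ is invariant under all the shears $x_i\mapsto x_i+sx_j$, $s\in\mathbb R$.

Define a measure on $\{x\in\mathbb R^n:x_j\ne0\}$ by
$$\nu(S)=\int\#(\Lambda\cap S)\,d\mu(\Lambda).$$
It is nonzero, since every lattice meets this set, and it is invariant under $A$ and the shears. Let $D_r=\{x:|x|\le r,\ x_j\ne0\}$. The packing bound gives
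$$\nu(D_r)\le(3r)^n\int_{\{\lambda\le r\}}\lambda^{-n}d\mu.\tag{18}$$
In particular, $\nu$ is locally finite.

In the coordinates $x_i/x_j$ and $(x_k)_{k\ne i}$, the shears are translations of the first coordinate. So $\nu$ is the product of Lebesgue measure in that coordinate and a measure in the others. Consequently, stretching a set by a factor $\beta>0$ in the coordinate $x_i$ multiplies its $\nu$-measure by $\beta$.

Dilation by $r$ is the composition of such a stretch, with $\beta=r^n$, and an element of $A$. Therefore $\nu(D_r)=r^n\nu(D_1)$, and $\nu(D_1)>0$ because $\nu\ne0$. But (18) and the integrability of $\lambda^{-n}$ give $\nu(D_r)=o(r^n)$ as $r\to0$, a contradiction. ∎

## Appendix D: Proof of the Covering Lemma

It suffices to prove the following for each $i$ and all large $L$: a subset of $\Omega_L$ whose $i$-th rows are $e^{-L/2}$-separated has at most $e^{\eta L}$ elements. Maximal separated sets then give a cover for each row, and their products give the lemma.

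Suppose this fails for infinitely many $L$. After permuting the coordinates, we may take $i=1$. We will construct a measure that contradicts Lemma 6. Below, $L$ is large and belongs to this sequence, and constants do not depend on $L$.

### A. Reduction to a Unipotent Family

Let $\theta=\min\{1/20,\ \eta/(12n^2)\}$. The set $\Omega$ can be covered by $O(e^{3\theta n^2L})=O(e^{\eta L/4})$ sets of diameter $e^{-3\theta L}$. One of them contains at least $e^{\eta L/2}$ of the separated matrices. Keep only these, fix one of them, $B_0$, and put $\Lambda_0=\Lambda_{B_0}$.

For each remaining $B$ we have $BB_0^{-1}=I+O(e^{-3\theta L})$. Write the first row of this matrix as $\beta(1,\xi)$, where $\beta>0$ and $\xi=(\xi_2,\dots,\xi_n)$. Then
$$BB_0^{-1}=F\,N(\xi),\qquad N(\xi)\triangleq\begin{pmatrix}1&\xi\\0&I_{n-1}\end{pmatrix},$$
where the first row of $F$ is $(\beta,0,\dots,0)$. Both $\xi$ and $F-I$ are $O(e^{-3\theta L})$.

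The first row of $B$ is the unit vector in the direction of $(1,\xi)B_0$, which is a Lipschitz function of $\xi$ near zero. So the vectors $\xi$ form a $ce^{-L/2}$-separated set $\Xi$ with $\#\Xi\ge e^{\eta L/2}$.

Define
$$\tau=(\ln2)\big(1-\tfrac1n,-\tfrac1n,\dots,-\tfrac1n\big),\qquad a=a_\tau,\qquad U_L=\{t\in\mathfrak a:\|t\|_\infty\le\theta L\}.$$
Then $aN(\xi)a^{-1}=N(2\xi)$. Conjugation by $a$ expands only the entries $(1,j)$ with $j>1$, and these vanish in $F$. For $k\ge0$ and $t\in U_L$, the conjugate of $F$ by $a^ka_t$ is therefore $I+O(e^{-\theta L})$. Since $\Lambda_B=|\det F|^{-1/n}FN(\xi)\Lambda_0$, we obtain
$$\lambda\big(a^ka_tN(\xi)\Lambda_0\big)\ge\tfrac12\lambda(a^ka_t\Lambda_B).\tag{19}$$

### B. Constructing an Invariant Measure

Let $\mu_L$ be the law of $a^ka_tN(\xi)\Lambda_0$, where $k\in\{0,\dots,L-1\}$, $t\in U_L$ and $\xi\in\Xi$ are independent and uniform. We have $k\tau+U_L\subset T_L$, because $\ln2+\theta<1$. By (19) and the definition of $\Omega_L$,
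$$\int\lambda^{-n}d\mu_L\le2^nK\frac{|T_L|}{|U_L|}\triangleq K',$$
and $K'$ does not depend on $L$. Hence
$$\mu_L\{\lambda<r\}\le K'r^n.\tag{20}$$

The sets $X_r=\{\lambda\ge r\}$ are compact by Mahler's criterion. Thus a subsequence of $\mu_L$ converges weakly to a probability measure $\mu$, and $\int\lambda^{-n}d\mu\le K'$. A fixed translation changes only an $O(1/L)$ fraction of $U_L$, so $\mu$ is $A$-invariant. It remains to prove that $h_\mu(a)>0$.

### C. Counting Itineraries

Choose a small $r>0$ such that $\mu\{\lambda=r\}=0$ and $(n-1)K'r^n\le\eta/4$. The injectivity radius is positive on $X_r$. So there is $\rho>0$ such that $N(\zeta)\Gamma\ne\Gamma$ whenever $\Gamma\in X_r$ and $0<\|\zeta\|_\infty\le\rho$. Fix a metric on $X$. By compactness, the distance between these two lattices is at least some $d>0$ when $\rho/2\le\|\zeta\|_\infty\le\rho$.

Let $\mathcal P$ be a finite partition of $X$ with $\mu$-null boundaries, consisting of the cell $P_0=\{\lambda<r\}$ and of cells of diameter less than $d$ inside $X_r$. Write $\mathcal P^q=\bigvee_{k=0}^{q-1}a^{-k}\mathcal P$.

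Fix $t\in U_L$, and put $\xi^t=(e^{t_1-t_j}\xi_j)_{j\ge2}$. Then
$$a^ka_tN(\xi)\Lambda_0=N(2^k\xi^t)\,a^ka_t\Lambda_0.\tag{21}$$
In the maximum norm, the set of points $\xi^t$ has diameter $O(e^{-\theta L})\le\rho$. Its separation is at least $ce^{-(1/2+2\theta)L}\ge ce^{-0.6L}$, which exceeds $\rho2^{-L}$.

The *itinerary* of $\xi$ is the sequence of cells containing the lattices (21), for $0\le k<L$. We claim that an itinerary with $j$ visits to $P_0$ is shared by at most $2^{(n-1)j}$ points.

To prove this, divide the points $\xi^t$ with that itinerary into pieces of diameter at most $\rho2^{-k}$, successively for $k=0,\dots,L$. At $k=0$ one piece suffices. There are two cases in passing from $k$ to $k+1$.

* If the cell at time $k$ is $P_0$, cut each piece into at most $2^{n-1}$ pieces of diameter at most $\rho2^{-k-1}$.
* Otherwise, two points of a piece give lattices $\Gamma$ and $N(\zeta)\Gamma$ in the same small cell. Here $\zeta$ is $2^k$ times their difference, so $\|\zeta\|_\infty\le\rho$. The choice of $d$ forces $\|\zeta\|_\infty<\rho/2$, and no cut is needed.

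At $k=L$ every piece contains at most one point, which proves the claim.

### D. Bounding the Entropy

Let $\nu_t$ be the law of $a_tN(\xi)\Lambda_0$ for uniform $\xi$, and let $\mathrm{Ent}$ denote Shannon entropy in nats. By the claim,
$$\mathrm{Ent}_{\nu_t}(\mathcal P^L)\ge\ln\#\Xi-(n-1)E\{j\mid t\}.$$
The mean of $j$ over $\xi$ and $t$ is $L\mu_L(P_0)$. By (20) and the choice of $r$,
$$E_t\{\mathrm{Ent}_{\nu_t}(\mathcal P^L)\}\ge\eta L/4.\tag{22}$$

We finish with Misiurewicz's argument from the proof of the variational principle [13, Theorem 8.6]. Fix $q\ge1$. For each of the $q$ possible offsets, divide $\{0,\dots,L-1\}$ into blocks of length $q$ and at most $2q$ remaining times. Subadditivity of entropy, summed over the offsets, gives
$$q\,\mathrm{Ent}_{\nu_t}(\mathcal P^L)\le\sum_{k=0}^{L-1}\mathrm{Ent}_{a^k\nu_t}(\mathcal P^q)+2q^2\ln\#\mathcal P.$$
Average over $t$, and use (22) and the concavity of entropy in the measure. This yields
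$$\frac1q\mathrm{Ent}_{\mu_L}(\mathcal P^q)\ge\frac\eta4-\frac{2q\ln\#\mathcal P}L.$$

The cells of $\mathcal P^q$ have $\mu$-null boundaries, because $\mu$ is invariant. Letting $L\to\infty$ along the subsequence, and then $q\to\infty$, gives $h_\mu(a)\ge\eta/4$. This contradicts Lemma 6. ∎

## References

[1] S. Vituri and M. Feder, "Dispersion of infinite constellations in fast fading channels," arXiv:1206.5401, 2012.

[2] G. Poltyrev, "On coding without restrictions for the AWGN channel," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[3] S. Vituri, "Dispersion analysis of infinite constellations in ergodic fading channels," M.Sc. thesis, Tel Aviv University, arXiv:1309.4638.

[4] J. Boutros, E. Viterbo, C. Rastello and J.-C. Belfiore, "Good lattice constellations for both Rayleigh fading and Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[5] A. Guillén i Fàbregas and E. Viterbo, "Sphere lower bound for rotated lattice constellations in fading channels," arXiv:0707.0649.

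[6] L. Luzzi and R. Vehkalahti, "Almost universal codes achieving ergodic MIMO capacity within a constant gap," arXiv:1507.07395.

[7] M. Einsiedler, A. Katok and E. Lindenstrauss, "Invariant measures and the set of exceptions to Littlewood's conjecture," *Ann. of Math.*, vol. 164, 2006; arXiv:math/0612721.

[8] M. M. Skriganov, "Ergodic theory on SL(n), Diophantine approximations and anomalies in the lattice point problem," *Invent. Math.*, vol. 132, 1998.

[9] S. Usuki, "On a lower bound of the number of integers in Littlewood's conjecture," arXiv:2207.13462.

[10] J. S. Athreya and G. A. Margulis, "Logarithm laws for unipotent flows, I," arXiv:0811.2806.

[11] U. Krengel, *Ergodic Theorems*. de Gruyter, 1985.

[12] A. Ya. Khinchin, *Continued Fractions*. University of Chicago Press, 1964.

[13] P. Walters, *An Introduction to Ergodic Theory*. Springer, 1982.
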